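# A Wrap-Around Proof for Discretized Piecewise Linear Integer Multicommodity Flow Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gendron and Gouveia compared segment-based and point-based (discretized) formulations of the piecewise linear integer multicommodity network flow problem. Their main results, for integer breakpoints and integer commodity bounds, are that point-based cutset inequalities give bounds at least as strong as segment-based ones, and that the two flow-disaggregated models have the same linear programming bound. We give an elementary proof of both results under these assumptions. Summing over the points of each segment gives the first. For the second, we undo this summation by wrapping the commodity flows around a circle and cutting it into two pieces. The argument uses no duality, extreme points or knapsack subproblems, and it shows that one relaxation is an exact projection of the other. A three-arc instance shows that the first comparison can be strict.

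**Keywords.** Multicommodity network flow, piecewise linear cost, discretization, disaggregation, cutset inequalities, wrap-around rule.

## 1 Introduction

This note concerns the piecewise linear integer multicommodity network flow problem (PMFI) of Gendron and Gouveia [4]. Its data are a directed network $G=(N,A)$, a finite set $K$ of commodities, and an integer net supply $d_i^k$ of each commodity $k$ at each node $i$. Each arc $a$ has an integer capacity $u_a$, which integer breakpoints $0=b_a^0<b_a^1<\dots<b_a^{|S_a|}=u_a$ divide into *segments* $s\in S_a$. As in Section 2.1 of [4], put
$$l_a^s=b_a^{s-1}+1,\qquad v_a^s=b_a^s,\qquad Q_a^s=\{l_a^s,\dots,v_a^s\}.$$
The sets $Q_a^s$ partition the set $Q_a=\{1,\dots,u_a\}$ of *points*. The total flow on an arc must be an integer. It costs $c_a^sq+f_a^s$ if it equals $q\in Q_a^s$, and nothing if it is zero. The goal is to route all commodities at least cost.

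The *basic segment-based model* has commodity flows $x_a^k$, segment flows $x_a^s$ and segment indicators $y_a^s$. Let $F_i$ and $B_i$ be the sets of arcs leaving and entering node $i$. The linear programming (LP) relaxation of the model, $\overline{BS}$, is
$$\min\ \sum_{a\in A}\sum_{s\in S_a}(c_a^sx_a^s+f_a^sy_a^s)\tag{1}$$
$$\sum_{a\in F_i}x_a^k-\sum_{a\in B_i}x_a^k=d_i^k,\quad i\in N,\ k\in K,\tag{2}$$
$$\sum_{k\in K}x_a^k=\sum_{s\in S_a}x_a^s,\quad a\in A,\tag{3}$$
$$l_a^sy_a^s\le x_a^s\le v_a^sy_a^s,\quad a\in A,\ s\in S_a,\tag{4}$$
$$\sum_{s\in S_a}y_a^s\le1,\quad a\in A,\tag{5}$$
$$x_a^k\ge0,\quad y_a^s\ge0,\quad a\in A,\ k\in K,\ s\in S_a.\tag{6}$$

Three modeling techniques are compared in [4]. *Cutset inequalities* express flow balance across a cut in terms of the indicators. *Flow disaggregation* [3] indexes flows by both commodity and segment, so that an integer bound $M_a^k\ge 0$ on the flow of commodity $k$ can be imposed on each segment. *Discretization* [6, 7] replaces the segment indicators by one indicator per point. The main results of [4] are the following.

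1) Point-based cutset inequalities give a bound at least as large as their segment-based counterparts. This holds for both the convex hull and the rounded inequalities, with or without flow disaggregation (Propositions 4, 6 and 9 of [4]).

2) With integer bounds $M_a^k$, the disaggregated point-based and segment-based models have equal LP bounds (Proposition 8 of [4]).

The second result is the harder one, and the only proof we know is that of [4]. It dualizes (2) in both models and shows that both subproblems have the integrality property, by an extreme point argument from [3]. It then applies Lagrangian duality [5] and matches the two subproblems through continuous knapsack problems. The closest direct argument we know is due to Angulo and Van Vyve [1, Proposition 1], who treat one commodity and one segment by placing all the weight on the extreme flow values. That choice can fail when commodities have individual bounds (see Section 2.3).

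We replace the Lagrangian argument by a one-paragraph construction. Its idea is classical: it is McNaughton's wrap-around rule for preemptive scheduling [10], and it also underlies Madow's systematic sampling [9]. Representing fractional variables by intervals is likewise the basis of Zuckerberg's method for convex hull proofs [11], developed in [2, 8]. Our contribution is to apply the idea to these models. We also give a short proof of the first result, which repairs a step in the 2014 report [4]. No result from these references is assumed.

Section 2 contains the models and proofs, and Section 3 concludes. We keep the model names of [4] and write $v(\cdot)$ for the optimal value of a model, with value $+\infty$ if it is infeasible. We write $conv$ for the convex hull.

## 2 Comparing the Reformulations

Section 2.1 defines a map from point-based to segment-based solutions. Section 2.2 shows that it respects cutset inequalities, and Section 2.3 shows that it is onto for the disaggregated models. Section 2.4 treats the models that use both techniques.

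### 2.1 Point-Based Model

Let $y_a^q$ indicate that the total flow on arc $a$ equals $q$. The relaxation $\overline{BP}$ of the *basic point-based model* has nonnegative variables $x_a^k$ and $y_a^q$. It consists of (2) and
$$\min\ \sum_{a\in A}\sum_{s\in S_a}\sum_{q\in Q_a^s}(qc_a^s+f_a^s)y_a^q\tag{7}$$
$$\sum_{k\in K}x_a^k=\sum_{q\in Q_a}qy_a^q,\quad a\in A,\tag{8}$$
$$\sum_{q\in Q_a}y_a^q\le1,\quad a\in A.\tag{9}$$

The *aggregate* of a point-based solution keeps the flows $x_a^k$ and sets
$$y_a^s=\sum_{q\in Q_a^s}y_a^q,\qquad x_a^s=\sum_{q\in Q_a^s}qy_a^q.\tag{10}$$
These are the linking equations (56)–(57) of [4]. Since $y_a^q\ge0$, every nondecreasing function $\phi$ satisfies
$$\phi(l_a^s)\,y_a^s\ \le\ \sum_{q\in Q_a^s}\phi(q)\,y_a^q\ \le\ \phi(v_a^s)\,y_a^s.\tag{11}$$

**Proposition 1** *The aggregate of a feasible solution to $\overline{BP}$ is feasible for $\overline{BS}$ and has the same cost.*

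**Proof:** Substituting (10) turns (1), (3) and (5) into (7), (8) and (9). Constraint (4) is (11) with $\phi(q)=q$. Constraints (2) and (6) are immediate. ■

### 2.2 Cutset Inequalities

For a nonempty proper subset $U$ of $N$, let $F_U$ and $B_U$ be the sets of arcs leaving and entering $U$, and let $D_U=\sum_{i\in U}\sum_{k\in K}d_i^k$. For each such $U$ and each $p=1,\dots,\max_a u_a$, the point-based inequalities are
$$\sum_{a\in F_U}\sum_{q\in Q_a}\Big\lceil\frac qp\Big\rceil y_a^q-\sum_{a\in B_U}\sum_{q\in Q_a}\Big\lfloor\frac qp\Big\rfloor y_a^q\ge\Big\lceil\frac{D_U}p\Big\rceil,\tag{12}$$
$$\sum_{a\in F_U}\sum_{q\in Q_a}\Big\lfloor\frac qp\Big\rfloor y_a^q-\sum_{a\in B_U}\sum_{q\in Q_a}\Big\lceil\frac qp\Big\rceil y_a^q\le\Big\lfloor\frac{D_U}p\Big\rfloor,\tag{13}$$
and the segment-based inequalities are
$$\sum_{a\in F_U}\sum_{s\in S_a}\Big\lceil\frac{v_a^s}p\Big\rceil y_a^s-\sum_{a\in B_U}\sum_{s\in S_a}\Big\lfloor\frac{l_a^s}p\Big\rfloor y_a^s\ge\Big\lceil\frac{D_U}p\Big\rceil,\tag{14}$$
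$$\sum_{a\in F_U}\sum_{s\in S_a}\Big\lfloor\frac{l_a^s}p\Big\rfloor y_a^s-\sum_{a\in B_U}\sum_{s\in S_a}\Big\lceil\frac{v_a^s}p\Big\rceil y_a^s\le\Big\lfloor\frac{D_U}p\Big\rfloor.\tag{15}$$

For $p=1$, these follow from the model constraints by summing (2) over $i\in U$ and $k\in K$. Let $CUT_P$ be the set of 0-1 vectors satisfying (9) and all of (12)–(13) with $p=1$. Define $CUT_S$ in the same way from (5) and (14)–(15).

The inequalities with $p>1$ are valid for these sets, and hence for their convex hulls. To see this, divide the inequality for $p=1$ by $p$ and round its coefficients in the direction that weakens it. The left side is then an integer, so the right side may be rounded.

The models $\overline{BP+}$ and $\overline{BS+}$ add to $\overline{BP}$ and $\overline{BS}$ the requirement that the indicator vector lie in $conv(CUT_P)$ and $conv(CUT_S)$, respectively. The models $\widehat{BP+}$ and $\widehat{BS+}$ add instead all of (12)–(13) and all of (14)–(15), respectively.

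**Proposition 2** *Let $(y_a^q)\ge0$, and define $(y_a^s)$ by (10).*

*a) If $(y_a^q)$ satisfies (12)–(13) for a pair $(U,p)$, then $(y_a^s)$ satisfies (14)–(15) for that pair.*

*b) If $(y_a^q)\in conv(CUT_P)$, then $(y_a^s)\in conv(CUT_S)$.*

**Proof:** a) Apply (11) with $\phi(q)=\lceil q/p\rceil$ and with $\phi(q)=\lfloor q/p\rfloor$. The left side of (14) is then at least that of (12), and the left side of (15) is at most that of (13).

b) Aggregation sends 0-1 solutions of (9) to 0-1 solutions of (5). By a) with $p=1$, it therefore sends $CUT_P$ into $CUT_S$. Being linear, it also sends $conv(CUT_P)$ into $conv(CUT_S)$. ■

**Proposition 3** *$v(\overline{BP+})\ge v(\overline{BS+})$ and $v(\widehat{BP+})\ge v(\widehat{BS+})$.*

**Proof:** By Propositions 1 and 2, aggregation preserves feasibility and cost in both cases. ■

The proofs of these two inequalities in [4] use the weights $y_a^s=(q/v_a^s)y_a^q$, which do not preserve the cutset constraints. For example, send one unit over a single arc whose only segment is $\{1,2\}$. The weighted map gives $y_a^s=1/2$. However, $CUT_S=\{1\}$, and (14) with $p=2$ reads $y_a^s\ge1$. The unweighted sum in (10) avoids this problem.

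### 2.3 Flow Disaggregation

The *extended* relaxation $\overline{ES}$ adds to $\overline{BS}$ variables $x_a^{ks}$ subject to
$$\sum_{s\in S_a}x_a^{ks}=x_a^k,\qquad \sum_{k\in K}x_a^{ks}=x_a^s,\qquad 0\le x_a^{ks}\le M_a^ky_a^s.\tag{16}$$
Similarly, $\overline{EP}$ adds to $\overline{BP}$ variables $x_a^{kq}$ subject to
$$\sum_{q\in Q_a}x_a^{kq}=x_a^k,\qquad \sum_{k\in K}x_a^{kq}=qy_a^q,\qquad 0\le x_a^{kq}\le M_a^ky_a^q.\tag{17}$$
Each constraint is imposed for all values of its free indices. We extend aggregation by setting $x_a^{ks}=\sum_{q\in Q_a^s}x_a^{kq}$.

To undo aggregation, we must distribute the indicator $w$ and the commodity flows $z^k$ of one segment among its points.

**Proposition 4** *Let $l\le v$ and $M^k$, $k\in K$, be nonnegative integers. Suppose that the real numbers $w\ge0$ and $z^k$ satisfy*
$$lw\le\sum_{k}z^k\le vw,\qquad 0\le z^k\le M^kw.$$
*Then there are $w^q\ge0$ and $z^{kq}$, for $q=l,\dots,v$ and $k\in K$, such that*
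$$\sum_qw^q=w,\qquad\sum_qz^{kq}=z^k,\qquad\sum_kz^{kq}=qw^q,\qquad0\le z^{kq}\le M^kw^q.\tag{18}$$

**Proof:** If $w=0$, set everything to zero. Otherwise, write $\sum_kz^k=nw+r$ with $n$ an integer and $0\le r<w$. Then $l\le n\le v$, and $n+1\le v$ if $r>0$.

Lay half-open intervals $I^k$ of lengths $z^k$ end to end, starting at $0$, and wrap them onto $[0,w)$ by reducing modulo $w$. Every position in $T^{n+1}=[0,r)$ is covered $n+1$ times, and every position in $T^n=[r,w)$ is covered $n$ times. Put $T^q=\emptyset$ for all other $q$. Define
$$w^q=\text{length of }T^q,\qquad z^{kq}=\text{length of the part of }I^k\text{ that lands on }T^q.$$
The first two equations in (18) hold because $T^l,\dots,T^v$ partition $[0,w)$. The third holds because $T^q$ is covered exactly $q$ times. The upper bound holds because $I^k$ is no longer than $M^k$ full turns, and so covers no position more than $M^k$ times. ■

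For an illustration, take $w=0.5$, $z=(0.3,0.4,0.6)$ and $M=(1,1,2)$. Each row below is one turn, and each digit stands for length $0.1$ of that commodity.

```
 1 1 1 | 2 2
 2 2 3 | 3 3
 3 3 3 |
 q = 3 | q = 2
```

The left block gives $w^3=0.3$ with flows $(0.3,0.2,0.4)$. The right block gives $w^2=0.2$ with flows $(0,0.2,0.2)$.

The endpoints of the segment would not suffice. Take $l=1$, $v=3$, $w=1$, $z=(1,1,0)$ and $M=(1,1,1)$. Using only $q=1$ and $q=3$ would force $w^3=1/2$, and hence a positive flow of the third commodity.

**Proposition 5** *For integer bounds $M_a^k$, aggregation maps the feasible set of $\overline{EP}$ onto that of $\overline{ES}$ and preserves cost. In particular, $v(\overline{EP})=v(\overline{ES})$.*

**Proof:** 1) Take a feasible solution to $\overline{EP}$. By Proposition 1, its aggregate has the same cost and satisfies (2)–(6). Grouping the points in (17) by segment gives (16).

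2) Take a feasible solution to $\overline{ES}$. By (4) and (16), Proposition 4 applies to each pair $(a,s)$ with $w=y_a^s$ and $z^k=x_a^{ks}$. Set $y_a^q=w^q$ and $x_a^{kq}=z^{kq}$ for $q\in Q_a^s$, and keep the flows $x_a^k$. By (18), the aggregate of these values is the given solution. Thus (8) and (9) follow from (3) and (5), and (17) follows from (16) and (18). The new solution is therefore feasible for $\overline{EP}$. ■

### 2.4 Cutset Inequalities in the Extended Models

The models $\overline{ES+}$ and $\widehat{ES+}$ add to $\overline{ES}$ the condition $(y_a^s)\in conv(CUT_S)$ and the inequalities (14)–(15), respectively.

As in [4], the models $\overline{EP+}$ and $\widehat{EP+}$ also start from $\overline{ES}$. Both add variables $y_a^q\ge0$ and the equations (10). The first then imposes $(y_a^q)\in conv(CUT_P)$, and the second imposes (12)–(13).

**Proposition 6** *$v(\overline{EP+})\ge v(\overline{ES+})\ge v(\widehat{ES+})$ and $v(\overline{EP+})\ge v(\widehat{EP+})\ge v(\widehat{ES+})$.*

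**Proof:** By Proposition 2, discarding the variables $y_a^q$ sends feasible solutions of $\overline{EP+}$ to feasible solutions of $\overline{ES+}$, and those of $\widehat{EP+}$ to those of $\widehat{ES+}$, at the same cost. The other two inequalities hold because (12)–(13) and (14)–(15) are valid for the respective convex hulls. ■

This completes the proof of both main results. The next proposition, which is not needed for them, shows that the point-based inequalities can be strictly better.

**Proposition 7** *There is a single-commodity instance on which $\overline{BS+}$, $\widehat{BS+}$, $\overline{ES+}$ and $\widehat{ES+}$ have value at most $7/2$, while $\overline{BP+}$, $\widehat{BP+}$, $\overline{EP+}$ and $\widehat{EP+}$ have value $4$.*

**Proof:** Send three units from a source to a sink over three parallel arcs, each with one segment and with $M_a^k=u_a$. The first two arcs have $(u_a,c_a^s,f_a^s)=(2,0,2)$, and the third has $(3,1,1)$.

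1) Give every arc flow $1$ and indicator $y_a^s=1/2$. This solution is feasible for $\overline{ES}$ and costs $7/2$. Its indicator vector is the midpoint of $(1,1,0)$ and $(0,0,1)$. Both belong to $CUT_S$, since they come from the feasible integer flows $(2,1,0)$ and $(0,0,3)$. The solution is thus feasible for all four segment-based models.

2) In the other four models the objective equals (7), and each of its coefficients satisfies $qc_a^s+f_a^s\ge2\lceil q/2\rceil$. Inequality (12) at the source with $p=2$ therefore gives a cost of at least $2\lceil3/2\rceil=4$. The flow $(0,0,3)$ attains this value. ■

## 3 Conclusions

Both main results of [4] follow from properties of the aggregation map. The cutset comparisons come from the monotonicity inequality (11). The equality of the extended bounds, for integer breakpoints and commodity bounds, comes from the wrap-around construction.

The construction gives somewhat more than equal optimal values. It lifts every feasible solution of $\overline{ES}$ explicitly to $\overline{EP}$, using at most two consecutive points in each segment. None of the comparisons uses the signs of the costs or the monotonicity of the cost functions. We have not revisited the Lagrangian algorithm or the computational study of [4].

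## References

[1] G. Angulo and M. Van Vyve. Fixed-Charge Transportation Problems on Trees. arXiv:1511.08179, 2015.

[2] A. Bärmann and O. Schneider. Set Characterizations and Convex Extensions for Geometric Convex-Hull Proofs. arXiv:2101.09267, 2021.

[3] K.L. Croxton, B. Gendron, and T.L. Magnanti. Variable Disaggregation in Network Flow Problems with Piecewise Linear Costs. *Operations Research*, 55:146–157, 2007.

[4] B. Gendron and L. Gouveia. Reformulations by Discretization for Piecewise Linear Integer Multicommodity Network Flow Problems. Publication CIRRELT-2014-01, January 2014. All numbering and comments above refer to this report. The later version in *Transportation Science* was not consulted.

[5] A.M. Geoffrion. Lagrangean Relaxation for Integer Programming. *Mathematical Programming Studies*, 2:82–114, 1974.

[6] L. Gouveia. A $2n$ Constraint Formulation for the Capacitated Minimal Spanning Tree Problem. *Operations Research*, 43:130–141, 1995.

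[7] L. Gouveia and F. Saldanha da Gama. On the Capacitated Concentrator Location Problem: a Reformulation by Discretization. *Computers and Operations Research*, 33:1242–1258, 2006.

[8] A. Gupte, T. Kalinowski, F. Rigterink, and H. Waterer. Extended Formulations for Convex Hulls of Graphs of Bilinear Functions. arXiv:1702.04813, 2017.

[9] W.G. Madow. On the Theory of Systematic Sampling, II. *Annals of Mathematical Statistics*, 20:333–354, 1949.

[10] R. McNaughton. Scheduling with Deadlines and Loss Functions. *Management Science*, 6:1–12, 1959.

[11] M. Zuckerberg. Geometric Proofs for Convex Hull Defining Formulations. *Operations Research Letters*, 44:625–629, 2016.
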